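# A Large-Sample Analysis of Condensed Nearest-Neighbour Classifiers: What Condensing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the storage and of the excess risk of Hart's condensed nearest-neighbour classifier for large samples, in every fixed dimension $d$ and for every distribution whose inputs have a density. Up to factors depending only on $d$, the fraction of examples stored is the conditional entropy of the labels, and the excess risk is that of the uncondensed classifier. The upper bound on the risk holds for every method of choosing a consistent subset. It is obtained by applying a sparse prior far from the prototypes, where almost all examples are redundant. As the label noise vanishes, both factors for Hart's classifier converge to one constant $\kappa_d>1$ that does not depend on the density. We show that $\kappa_1=2/(1+\log 2)$ and that $\kappa_d$ equals $(4/3)^{d/2}$ up to a polynomial factor. Hence the Cover–Hart bound fails after condensing in every dimension, by a factor exponential in $d$.

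## 1 Introduction

The *condensed nearest-neighbour* classifier (Hart, 1968) is the oldest method for shrinking the training sample of the nearest-neighbour classifier (1-NN). It cycles through the sample and stores an example whenever the examples stored so far misclassify it. It ends with a *consistent subset*, one that classifies the whole sample correctly. Without condensing, the large-sample behaviour is classical: the expected risk exceeds the Bayes risk $R^*$ by an amount that converges to a number $\Delta\le R^*$ (Cover and Hart, 1967; Devroye et al., 1996). Hart closed his paper by asking for the expected reduction in storage and the expected increase in risk that his procedure brings.

In this paper we answer the two questions in the setting of Cover and Hart, where the distribution is fixed and the sample size $m$ grows. If the inputs have a density on $\mathbb R^d$, the stored set $S$ and its classifier $g_S$ satisfy
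$$
\frac{\mathbf E|S|}{m}\asymp H(Y|X),\qquad \mathbf E R(g_S)-R^*\asymp\Delta
$$
as $m\to\infty$, with constants depending only on $d$. No smoothness is assumed. For low noise we find the exact constant, which is the same in both relations. It follows that at low noise Hart's procedure both *stores more* and *errs more* than the cautious method of deleting only examples that have no effect on the decision surface.

To our knowledge neither relation was known. Aha et al. (1991) observed experimentally that the one-pass version of the procedure is sensitive to noise. The closest theoretical work is by Christiansen (2013), who bounds $|S|$ by a radius–margin ratio in a kernel space and remarks that online storage grows linearly under noise. Finding a smallest consistent subset is NP-hard (Wilfong, 1991), and worst-case size bounds exist for other procedures (Gottlieb et al., 2014; Flores-Velazco and Mount, 2019). Bayes consistency is known for prototypes relabelled by majority vote (Hanneke et al., 2021), and for weighted condensing with noise-free, piecewise continuous labels (Gottlieb et al., 2023). Compression bounds (Littlestone and Warmuth, 1986) control the risk in terms of $|S|$. They do not predict $|S|$, and by the relations above $|S|/m$ is of larger order than the risk at low noise.

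Our starting point is the analysis of Graepel and Herbrich (2021). They view 1-NN as a kernel classifier of vanishing bandwidth and use a sparse prior to turn *redundant* examples, whose removal leaves the classifier unchanged, into a bound on the risk. We apply this idea to a part of the input space at a time.

Section 2 gives the notation and the sparse-prior bound, and Section 3 defines the classifier. Section 4 reduces storage and risk to local quantities. In Section 5 we bound the risk of arbitrary consistent subsets. Section 6 treats a single noisy example and finds $\kappa_d$, and Section 7 passes to the general case. From Section 5 on, each theorem is stated after the derivation that proves it.

We write $|A|$ for cardinality or volume, $B(z,r)$ for the open Euclidean ball and $B_r=B(0,r)$. Logarithms are natural. The positive constants $c,C$ depend only on $d$ and may change from line to line.

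## 2 Learning with a sparse prior

The training sample $Z$ consists of $m$ independent copies of $(X,Y)\in\mathbb R^d\times\{-1,+1\}$. Throughout, the law $\mu$ of $X$ has a density $f$, and $f_y(x)=f(x)\mathbf P[Y=y\mid X=x]$. Let $h^*$ be a Bayes classifier and let
$$
\eta(x)=\mathbf P[Y\ne h^*(x)\mid X=x]\in[0,\tfrac12]
$$
be the noise level. The risk of a classifier is $R(g)=\mathbf P[g(X)\neq Y]$. With $H$ the binary entropy function,
$$
R^*=\mathbf E\,\eta(X),\qquad \Delta=\mathbf E\big[\eta(X)(1-2\eta(X))\big],\qquad H(Y|X)=\mathbf E\,H(\eta(X)).
$$

For a non-empty $S\subseteq Z$, let $g_S$ be the 1-NN classifier on $S$, with ties broken by index. The members of $S$ are its *prototypes*. The *cell* of a prototype is its closed Voronoi cell in $S$. Almost surely there are no ties among the distances between training examples.

We use the following form of the sparse-prior bound, in which the prior is placed on index sets. It is an instance of the arguments of McAllester (1998) and Graepel et al. (2005).

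**Theorem 1.** *Let $\mathcal U$ be a finite family of Borel sets and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every non-empty $S\subseteq Z$ with $r=m-|S|$ omitted examples and every $U\in\mathcal U$. If $g_S$ is correct on all training examples in $U$, then*
$$
r\,\mathbf P[X\in U,\ g_S(X)\ne Y\mid Z]\le |S|\log\frac1\varepsilon+r\log\frac1{1-\varepsilon}+\log\frac{|\mathcal U|}{\delta}.
$$

For the proof, fix $U$ and the index set of $S$, and condition on $S$. If the inequality fails, the probability that none of the $r$ omitted examples is an error in $U$ is at most $\varepsilon^{|S|}(1-\varepsilon)^r\delta/|\mathcal U|$. These numbers sum to at most $\delta$.

We also need two standard results. The *Mecke formula* says that a Poisson process $\Pi$ with intensity measure $\nu$ satisfies $\mathbf E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbf EF(z,\Pi\cup\{z\})\,\nu(dz)$ for measurable $F\ge0$ (Last and Penrose, 2017). *Prékopa's theorem* says that marginals of log-concave functions are log-concave (Prékopa, 1973).

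## 3 The condensed nearest-neighbour classifier

A set $S\subseteq Z$ is *consistent* if $g_S$ is correct on all of $Z$. Thus no cell contains an example whose label differs from that of its prototype.

To describe *Hart's rule*, give each example an independent time stamp $u$, uniform on $[0,1)$, and visit it at times $u,u+1,u+2,\dots$. Since the sample is iid, this has the same law as cycling through it in its given order. The first example visited is stored. Any other example is stored if the current store misclassifies it at one of its visits. After finitely many passes nothing changes, and the final store $S$ is consistent.

In the notation of Graepel and Herbrich, $g_S$ is the limit as $\sigma\to0$ of
$$
\operatorname{sign}\sum_{i=1}^m\alpha_i\exp\big(-\|x-X_i\|^2/\sigma^2\big),\qquad \alpha_i\in\{0,Y_i\},
$$
and Hart's rule is the perceptron in this limit (Christiansen, 2013). An example is redundant for as long as its coefficient is zero: until it is stored, the run coincides with the run from which it has been deleted.

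## 4 The Poisson process as the limit of the training sample

Put $\ell=m^{-1/d}$ and partition $\mathbb R^d$ into cubes of side $L\ell$, where $L$ is an integer. Call $x$ *regular* if $f(x)>0$ and $x$ is a Lebesgue point of $f_{+1}$ and $f_{-1}$. Then $X$ is regular almost surely.

Fix a regular $x$ and write $\eta=\eta(x)$. Call the label $h^*(x)$ *blue* and the other label *red*. Move the centre of the cube containing $x$ to the origin and magnify by $(mf(x))^{1/d}$. The cube becomes a cube $Q$ that does not depend on $m$.

The intensities $\lambda_{\rm red}$ and $\lambda_{\rm blue}$ of the magnified sample converge to $\eta$ and $1-\eta$ in $L^1$ on bounded sets. By the Poisson approximation to the binomial law, the sample on any bounded set therefore converges in total variation to a Poisson process of unit intensity. Its points are independently red with probability $\eta$ and have uniform time stamps. The same holds for a sample of $m-1$ examples.

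Define the *upper density* of a class of examples as
$$
\limsup_{L\to\infty}\ \limsup_{m\to\infty}\ \frac{\mathbf E[\text{number of its members in }Q]}{|Q|}.
$$
The *lower density* uses $\liminf$ twice. Examples may also be counted with bounded weights. Two rules will be used throughout.

* If the weight of an example is a bounded function of the configuration seen from it within a fixed distance, its density can be computed in the Poisson process by the Mecke formula. Convergence in total variation suffices because the number of examples in $Q$ has bounded second moment.
* Adding a margin of fixed width to $Q$ changes no density, because the margin has volume $o(|Q|)$ as $L\to\infty$.

Consider any measurable method of choosing $S$. Let $\underline s(x)$ and $\overline s(x)$ be the lower and upper densities of prototypes. Next, truncate every cell at distance $D\ell$ from its prototype, measured before magnification, and weight each red prototype by the magnified volume of its truncated cell. Let $\underline q(x)$ and $\overline q(x)$ be the increasing limits of the resulting densities as $D\to\infty$. They measure the fraction of space that is coloured red by nearby prototypes.

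If $Q_m(x)$ is the original cube containing $x$, then
$$
\frac{\mathbf E|S|}{m}=\int\frac{\mathbf E|S\cap Q_m(x)|}{m\,\mu(Q_m(x))}\,\mu(dx).
$$
The integrand lies in $[0,1]$ and its denominator tends to $|Q|$. Fatou's lemma, in $m$ and then in $L$, gives
$$
\mathbf E\,\underline s(X)\le\liminf_m\frac{\mathbf E|S|}{m}\le\limsup_m\frac{\mathbf E|S|}{m}\le\mathbf E\,\overline s(X).\tag{1}
$$

The excess risk is the integral of $f_{-g_S}-\min(f_{+1},f_{-1})$. After magnification and division by $f(x)$, this function equals $1-2\eta$ where $g_S$ is red and $0$ where it is blue, up to an error that vanishes in $L^1(Q)$. Apply the preceding argument to the part of the integral within distance $D\ell$ of $S$, and bound the rest by its error probability. This gives
$$
\begin{aligned}
\liminf_m\mathbf ER(g_S)-R^*&\ge\mathbf E\big[(1-2\eta(X))\,\underline q(X)\big],\\
\limsup_m\mathbf ER(g_S)-R^*&\le\mathbf E\big[(1-2\eta(X))\,\overline q(X)\big]+\Phi,
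\end{aligned}\tag{2}
$$
where
$$
\Phi=\inf_D\ \limsup_m\ \mathbf P\big[g_S(X)\ne Y,\ \operatorname{dist}(X,S)>D\ell\big].
$$

## 5 A risk bound for consistent subsets

In this section $S$ is any consistent subset. We first show that $\Phi=0$. Although $S$ may contain most of the sample, few prototypes can influence decisions at a large distance, and all other examples are redundant there.

Fix $\varepsilon\in(0,\frac12]$ and a bounded set of probability at least $1-\varepsilon$. For an integer $k$, partition space into cubical *boxes* of side $k\ell$, grouped into cubical *blocks* of $k^d$ boxes. Keep the blocks that meet the bounded set. For large $m$ their total volume is at most a number $V$ independent of $k$, so they contain at most $Vm/k^d$ boxes.

Call a prototype $p$ *exposed* if its cell contains a point $y$ with $\|y-p\|>dk^3\ell/2$. Let $e\in\{\pm1\}^d$ be a sign vector of $y-p$. Suppose that a prototype $p'$ lies in the same block as $p$, in a box at least two steps further along the diagonal in direction $e$. Then
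$$
k\ell\,\|y-p\|\le\langle y-p,\,p'-p\rangle\le\tfrac12\|p'-p\|^2\le\tfrac12dk^4\ell^2,
$$
a contradiction. An exposed prototype therefore lies in one of the last two boxes occupied by $S$ on some directed diagonal of its block. A block has at most $2^ddk^{d-1}$ directed diagonals. So the exposed prototypes in the kept blocks lie in a union of boxes of volume at most $CV/k$.

Let $N$ be the largest number of exposed prototypes over all $S\subseteq Z$. Let $N_b$ be the number of examples in box $b$. The Cauchy–Schwarz inequality gives $\sum_b\mathbf E|N_b-m\mu(b)|\le m\sqrt{V/k^d}$, and hence
$$
\frac{\mathbf EN}{m}\le\varepsilon+\sup_{|T|\le CV/k}\mu(T)+\sqrt{V/k^d}.
$$
Since $\mu$ has a density, we can fix $k$ so that the last two terms sum to at most $\varepsilon$.

Take $D=2dk^3$. Let $U$ be the union of the kept boxes that contain a point further than $D\ell$ from $S$, and suppose it is non-empty. Every nearest prototype of a point in $U$ is exposed. Thus $g_S=g_{S'}$ on $U$, where $S'$ is the set of exposed prototypes.

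Apply Theorem 1 to $S'$, with $\delta=1/m$ and with $\mathcal U$ the family of all unions of kept boxes. Then $\log|\mathcal U|\le\varepsilon m$. Adding $|S'|\le N$ to both sides shows that, with probability at least $1-1/m$,
$$
m\,\mathbf P[X\in U,\ g_S(X)\ne Y\mid Z]\le N\Big(1+\log\frac1\varepsilon\Big)+3\varepsilon m+\log m.
$$
Taking expectations and adding the mass outside the kept blocks gives $\Phi\le2\varepsilon(1+\log\frac1\varepsilon)+4\varepsilon$. Hence $\Phi=0$.

We turn to $\overline q$, working in magnified coordinates with truncation radius at least $1$. Let $K$ be the truncated cell of a red prototype at the origin. It is convex and contains no blue example. Suppose that $|K|\ge v\ge\max(1,|B_1|)$, and put $a=v^{-2}$.

The event that another example lies within $2a$ has Poisson probability at most $Cv^{-2}$. Outside this event $B_a\subseteq K$. By reducing the truncation radius we may assume $|K|=v$. Each $y\in K$ spans with $B_a$ a cone of volume at least $ca^{d-1}\|y\|$, so $K$ lies within distance $Cv^{2d-1}$ of the origin.

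Consider the cubic grid of spacing $a/(2\sqrt d)$. Since $\frac12K+B_{a/2}\subseteq K$, the convex hull of the grid points in $K$ contains $\frac12K$. Choose a simplex of largest volume on these grid points. Every point of the hull has barycentric coordinates in $[-1,1]$ with respect to it. The simplex therefore has volume at least $v/(4^dd!)$.

There are at most $Cv^C$ candidates for this simplex. In the Poisson process each is free of blue points with probability at most $e^{-cv}$, because the blue intensity is at least $\frac12$. We conclude that
$$
\text{red prototypes with }|K|\ge v\text{ have upper density at most }C\eta v^{-2},\tag{3}
$$
whatever the truncation radius. Integrating over $v$ gives $\overline q\le C\eta$. Inserting this and $\Phi=0$ into (2) proves our first result.

**Theorem 2.** *There is a constant $C$, depending only on $d$, such that for every distribution whose inputs have a density and every measurable method of choosing a consistent subset $S$,*
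$$
\limsup_{m\to\infty}\mathbf ER(g_S)-R^*\le C\Delta\le CR^*.
$$

This covers the smallest consistent subset as well as every heuristic for finding one. In particular, all of them have vanishing expected risk when the label is an arbitrary measurable function of the input.

## 6 The case of a single noisy example

To find the constant for Hart's rule, let us place one red prototype at the origin. Blue examples arrive as a Poisson process $\Pi$ of unit intensity on $\mathbb R^d\times(0,\infty)$, the last coordinate being time. For $A\subseteq\Pi$ put
$$
K_t=\{y:\ \|y-z'\|\ge\|y\|\text{ for all }(z',t')\in A\text{ with }t'<t\}.
$$
Call $A$ *admissible* on a region if every $(z,t)\in\Pi$ in that region satisfies
$$
(z,t)\in A\iff z\in K_t.\tag{4}
$$
Thus an example is stored exactly when it falls into the current red cell.

*The cell is well defined.* There is no first arrival, so we must show that (4) has a unique solution. Put $\Lambda=3\sqrt d$ and
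$$
W_j=B_{\Lambda2^j}\times(0,2^{-jd}].
$$
Let $G_j$ be the event that $W_j$ contains exactly $2d$ points of $\Pi$, one within $2^j/(10\sqrt d)$ of each of $\pm2^je_1,\dots,\pm2^je_d$, where the $e_i$ are the coordinate vectors.

These events have the same positive probability. Also $|W_i\cap W_j|\le C2^{-|i-j|}$, and deleting the points in this intersection makes $G_i$ and $G_j$ independent. Their covariance is therefore at most $C2^{-|i-j|}$. By Chebyshev's inequality,
$$
\mathbf P[\text{none of }n\text{ given consecutive }G_j\text{ occurs}]\le C/n.\tag{5}
$$

Suppose that $G_j$ occurs and that $A$ is admissible on $B_{\Lambda2^j}\times(0,\tau)$ with $\tau>2^{-jd}$. For each of the $2d$ points $z$, the ball $B(z,\|z\|)$ lies in $B_{\Lambda2^j}$ and contains none of the others. So all of them belong to $A$.

Any $y$ has inner product at least $0.9\cdot2^j\|y\|/\sqrt d$ with one of these points, and their norms are at most $1.1\cdot2^j$. They therefore confine the cell to $B_{\sqrt d\,2^j}$. For $y$ in this ball, $B(y,\|y\|)\subseteq B_{\Lambda2^j}$. From time $2^{-jd}$ on, (4) is thus a finite recursion that involves no point outside $B_{\Lambda2^j}$. We have shown:

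**(D)** On $G_j$, all sets admissible on $B_{\Lambda2^j}\times(0,\tau)$ agree on this region and have the same cells $K_t$ for $2^{-jd}<t\le\tau$. Both are determined by the points of $\Pi$ in the region.

By (5), almost surely $G_j$ occurs for arbitrarily large $j$. By (D), the solutions of the finite recursions on $B_n\times(0,n)$ stabilise as $n\to\infty$, and their limit is the only set admissible everywhere. Let $A$ and $K_t$ now refer to this solution.

The cell $K_t$ is a bounded convex body determined by the arrivals before time $t$. By uniqueness, its law is invariant under orthogonal maps and equals that of $t^{-1/d}K_1$. Define
$$
\kappa_d=\mathbf E|K_1|,\qquad \varphi_t(y)=\mathbf P[y\in K_t].
$$
Then $\varphi_t$ is radial and has integral $\kappa_d/t$. No arrival before time $1$ lies in $K_1$. The argument for (3) therefore gives $\mathbf P[|K_1|\ge v]\le Cv^{-2}$, so $\kappa_d$ is finite.

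*Two identities.* By the Mecke formula and scaling,
$$
\mathbf E\big|A\cap(B_\rho\times(0,\tau))\big|=\int_0^{\tau\rho^d}\mathbf E|K_1\cap B_{w^{1/d}}|\,\frac{dw}{w}=(\kappa_d+o(1))\log\rho^d\tag{6}
$$
as $\rho\to\infty$, uniformly for $\tau\in[\frac12,1]$. This is why one constant governs both risk and storage.

A point $y$ leaves the cell when the first example is stored in $B(y,\|y\|)$. The Mecke formula therefore also gives, for $s<t$,
$$
\varphi_s(y)-\varphi_t(y)=\int_s^t\int_{B(y,\|y\|)}\mathbf P[y\in K_u,\ z\in K_u]\,dz\,du.\tag{7}
$$
For $y\ne0$ we have $\varphi_t(y)\to1$ as $t\to0$, because that ball is then likely to be empty. We have $\varphi_t(y)\to0$ as $t\to\infty$, because $K_1$ is bounded.

*The line.* For $d=1$ and $y=1$, equation (7) yields
$$
1=\int_0^2\int_0^\infty\varphi_1\big(u\max(1,z)\big)\,du\,dz=\frac{\kappa_1}{2}\int_0^2\frac{dz}{\max(1,z)}=\frac{\kappa_1}{2}(1+\log2).
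$$

*Lower bounds.* Put $w(y)=|B_{\|y\|}|$. Then $\varphi_1(y)\ge e^{-w(y)}$, the probability that $B(y,\|y\|)$ receives no arrival before time $1$. The right side has integral $1$.

For $d\ge2$ and $y\neq0$ the inequality is strict. Take $z,z'$ of the same small norm in a plane through $y$, at angles $75^\circ$ and $105^\circ$ from $y$ on the same side. With positive probability the only arrivals in $B_{2\|y\|}$ before time $1$ are one near $z'$ and then one near $z$. The first is stored and lies outside $B(y,\|y\|)$. The second lies inside and is not stored. Hence $\kappa_d>1$.

For the dependence on $d$, put $\beta=(3/4)^{d/2}$ and let $\theta$ be uniform on the unit sphere. We use the usual volume comparison for caps (Ball, 1997). The sector of the unit ball over $\{\theta_1\ge a/2\}$ lies in a ball of radius $\sqrt{1-a^2/4}$ if $a\le\sqrt2$, and in a ball of radius $1/a$ otherwise. Since $(1-a^2/4)a^{2/3}\le3/4$ and $2^{-1/3}\le\sqrt{3/4}$,
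$$
\mathbf P[\theta_1\ge a/2]\le\beta a^{-d/3}\qquad(a>0).
$$
So $B(y,\|y\|)$ covers at most a fraction $\beta(w(y)/w(z))^{1/3}$ of the centred sphere through $z$.

Given $0\le\varphi_u\le1$ and $\int\varphi_u=\kappa_d/u$, the integral of $w^{-1/3}\varphi_u$ is largest when $\varphi_u$ is the indicator of a centred ball. Thus (7) gives
$$
1-\varphi_1(y)\le\beta w(y)^{1/3}\int_0^1\tfrac32(\kappa_d/u)^{2/3}\,du=b\,w(y)^{1/3},\qquad b=\tfrac92\beta\kappa_d^{2/3}.
$$
Consequently $\kappa_d\ge\int_0^\infty(1-bw^{1/3})_+\,dw=1/(4b^3)$, which implies $\kappa_d\ge1/(8\beta)$.

*Upper bound.* We claim that for all large $d$, independent uniform points $\xi,\zeta$ of any convex body $K\subset\mathbb R^d$ satisfy
$$
\mathbf P\big[\|\xi-\zeta\|<\|\xi\|\big]\ge c_0\beta/d^3,\tag{8}
$$
where $c_0>0$ is absolute. For $z\neq0$ put $T_z=\langle\xi,z\rangle/\|z\|^2$ and $F_z(\lambda)=\mathbf Ee^{\lambda T_z}$. The event in (8) is $T_\zeta>\frac12$. Positive definiteness will bound $F_z$ from below, and convexity will turn this into a tail bound.

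Let $M(\lambda)=\mathbf Ee^{\lambda\theta_1}$ for $\lambda\ge0$. The sector over $\{\theta_1\ge t\}$ contains a cone of height $t$ and base radius $\sqrt{1-t^2}$, so
$$
M(\lambda)\ge\frac{t}{2d}\,e^{\lambda t}(1-t^2)^{d/2}\qquad(0<t<1).\tag{9}
$$
On the sphere, $e^{\lambda\langle\theta,\theta'\rangle}$ is a multiple of a Gaussian kernel and hence positive semidefinite. Applying this to the difference between a probability measure $\nu$ and the uniform measure gives the classical energy inequality
$$
\iint e^{\lambda\langle\theta,\theta'\rangle}\,\nu(d\theta)\,\nu(d\theta')\ge M(\lambda).
$$

Put $\gamma=1/(80d)$, let $E=\{z:1+F_z(\lambda)\le\gamma M(\lambda)\}$, and let $\pi=\mathbf P[\zeta\in E]$. If $\|\xi\|\ge\|\zeta\|$, then $e^{\lambda\cos\angle(\xi,\zeta)}\le1+e^{\lambda T_\zeta}$. The energy inequality and symmetry give
$$
\pi^2M(\lambda)\le\mathbf E\big[\mathbf 1_E(\xi)\mathbf 1_E(\zeta)e^{\lambda\cos\angle(\xi,\zeta)}\big]\le2\pi\gamma M(\lambda).
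$$
Hence $\pi\le2\gamma$. By (9) with $t=1/40$, we also have $\gamma M(\lambda)\ge2$ for $\lambda\ge d/20$ and large $d$.

Take a union bound over the integers $\lambda\in[d/20,10d]$. With probability at least $\frac14$, the point $z=\zeta$ has at least the median norm and satisfies
$$
F_z(\lambda)\ge\gamma M(\lambda)/2\quad\text{for all these }\lambda.\tag{10}
$$
Fix such a $z$. The function $\Psi(t)=\mathbf P[T_z\ge t]$ is continuous, and it is log-concave by Prékopa's theorem. The condition on the norm gives $\Psi(-1)\ge\frac12$. Put $\varepsilon=\Psi(\frac12)$. If $\varepsilon>0$, a supporting line to $\log\Psi$ provides $\lambda_*\ge0$ with
$$
\Psi(t)\le\min\big(1,\ \varepsilon e^{-\lambda_*(t-1/2)}\big)\quad\text{for all }t.
$$
Integrating against $\lambda e^{\lambda t}$ gives
$$
F_z(\lambda)\le\frac{\lambda_*}{\lambda_*-\lambda}\,e^{\lambda/2}\varepsilon^{\lambda/\lambda_*}\qquad(0<\lambda<\lambda_*).\tag{11}
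$$

There are three cases.

1. If $\varepsilon=0$ or $\lambda_*\ge10d$, then $F_z(5d)\le2e^{5d/2}$. For large $d$ this contradicts (10) and (9) with $t=3/4$.
2. If $\lambda_*\le d/12$, then $\Psi(-1)\ge\frac12$ gives $\varepsilon\ge e^{-d/8}/2\ge\beta/2$.
3. Otherwise take the integer $\lambda\in(\lambda_*-2,\lambda_*-1]$, which is at least $d/20$ for $d\ge60$. Then (10), (11) and (9) with $t=\frac12$ give $\varepsilon^{\lambda/\lambda_*}\ge\beta/(6400d^3)$. Since $\lambda_*/\lambda\le1+40/d$, the number $\varepsilon$ is at least an absolute multiple of $\beta/d^3$.

This proves (8). Now integrate (7) over $y$ and apply (8) to $K_u$. Since $\mathbf E|K_u|^2\ge(\kappa_d/u)^2$,
$$
\kappa_d\Big(\frac1s-\frac1t\Big)\ge\frac{c_0\beta}{d^3}\,\kappa_d^2\Big(\frac1s-\frac1t\Big).
$$
So $\kappa_d\le d^3/(c_0\beta)$ for large $d$. The finitely many remaining dimensions affect only the constant.

**Theorem 3.** *We have $\kappa_1=2/(1+\log2)$ and $\kappa_d>1$ for every $d$. There is an absolute constant $C_0$ such that for every $d$,*
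$$
\tfrac18\,(4/3)^{d/2}\le\kappa_d\le C_0\,d^3\,(4/3)^{d/2}.
$$

## 7 The general case of Hart's rule

Let $S$ now be the output of Hart's rule, and work in the magnified coordinates of a regular point with noise level $\eta$. We first derive rough bounds for all $\eta$ and then refine them for small $\eta$.

*Rough bounds.* The *parent* of a prototype is its nearest prototype just before it is stored. We ignore the single prototype that has none. The parent of a blue prototype is red.

Prototypes at distance at least $r$ from their parents are at least $r$ apart from one another. Comparing volumes, as in Gottlieb et al. (2014) and Flores-Velazco and Mount (2019), gives two facts.

**(P1)** A prototype has at most $5^d$ children at distances in $[r,2r)$. Likewise, the set $A$ of Section 6 has at most $5^d$ points with norms in $[r,2r)$.

**(P2)** Prototypes at distance at least $r$ from their parents have upper density at most $Cr^{-d}$.

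Fix $a$ with $|B_a|=\frac14$. Blue examples within $a$ of a red one have density at most $\eta/4$. If $s_{\rm red}$ denotes the density of red prototypes, then for every $b>a$,
$$
s\le\big(1+5^d\lceil\log_2(b/a)\rceil\big)\,s_{\rm red}+\eta/4+Cb^{-d}.\tag{12}
$$
This holds with upper densities on both sides, and with lower densities on both sides.

If $\eta=0$, letting $b\to\infty$ gives $\overline s=0$. Otherwise choose $b$ as a large constant times $\eta^{-1/d}$, so that the last term is at most $\eta/4$. Since $\overline s_{\rm red}\le\eta$,
$$
\overline s\le C\eta\log(1/\eta).\tag{13}
$$
The same proof applies to a run on $m-1$ examples.

Let $\vartheta(z)$ be the probability that such a run labels $z$ red at an independent uniform time in $[0,1)$. Before its first visit an example is redundant, so the store it meets is that of the other $m-1$ examples. At that visit a red example at $z$ is stored with probability $1-\vartheta(z)$, and a blue one with probability at least $\vartheta(z)$. Therefore
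$$
\mathbf E|S\cap Q|\ge\int_Q\big(\lambda_{\rm red}(1-\vartheta)+\lambda_{\rm blue}\,\vartheta\big).\tag{14}
$$
This shows $\underline s\ge\eta$, and (12) then gives $\underline s_{\rm red}\ge c\eta/\log(1/\eta)$.

Choose $r$ with $|B_r|=\underline s_{\rm red}/2$. Red prototypes with no other example within $r$ have lower density at least $\underline s_{\rm red}/2$. Each of their cells contains a ball of radius $r/2$. Hence
$$
\underline s\ge\eta,\qquad\underline q\ge c\,\eta^2/\log^2(1/\eta).\tag{15}
$$

*Low noise.* Now let $\eta\to0$. All error terms below depend only on $\eta$ and $d$. Put
$$
\rho^d=\frac1{\eta\log^2(1/\eta)},\qquad\rho_0=\frac{\rho}{\log(1/\eta)}.
$$
Call a red example $p$ *isolated* if

1. no other red example lies within $2\rho$ of $p$;
2. $p$ is stored at its first visit;
3. no prototype lies within $2\rho$ of $p$ just before that visit.

Red examples violating the first condition have density at most $\eta^2|B_{2\rho}|$. The expected number in $Q$ violating the second is $\int_Q\lambda_{\rm red}\vartheta$. By (14) their upper density is at most $2\eta\overline s$.

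If $p$ violates the third condition, then the final store of the run without $p$ meets $B(p,2\rho)$. That store is independent of $p$. Integrating over the position of $p$ and using (13) bounds the upper density of these examples by $\eta|B_{2\rho}|\cdot C\eta\log(1/\eta)$. All three bounds are $o(\eta)$.

Given a red example $p$ with stamp $u$, move it to the origin. Assign to each blue example with stamp $u'$ the time
$$
t=(1-\eta)\big((u'-u)\bmod1\big).
$$
In the Poisson limit, the blue examples within $2\rho$ then have the law of $\Pi$ on $B_{2\rho}\times(0,1-\eta)$.

Suppose that $p$ is isolated. Each blue $z\in B_\rho$ is visited once during $(u,u+1)$. Since $B(z,\|z\|)\subseteq B_{2\rho}$, its nearest prototype at that visit is either $p$ or a blue example of $B_{2\rho}$ stored after time $u$. In the first case $z$ is stored. In the second it is not, and it never will be, because its nearest prototype stays blue. So the examples of $B_{2\rho}$ stored during $(u,u+1)$ form a set admissible on $B_\rho\times(0,1-\eta)$, and nothing is stored in $B_\rho$ later.

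Let $G$ be the event that $G_j$ occurs around $p$ for some $j$ with $\rho_0\le\Lambda2^j\le\rho$. The number of such $j$ tends to infinity, so $\mathbf P[G]\to1$ by (5). Call $p$ *good* if it is isolated and $G$ occurs. Red examples that are not good have upper density $o(\eta)$.

By (D), the final cell of a good example is $K_{1-\eta}$, and the blue prototypes within $\rho_0$ of it are the points of $A\cap(B_{\rho_0}\times(0,1-\eta))$. On $G$, these two objects are functions of the blue examples within $\rho$, defined whether or not $p$ is isolated. We can therefore compute densities over all red examples satisfying $G$ by the Mecke formula. Discarding those that are not isolated changes the result by at most $o(\eta)$ times the largest weight.

*Storage.* Take as weight the number of points of $A$ with norm in $[a,\rho_0)$ and time less than $1-\eta$. By (P1) it is at most $C\log(1/\eta)$, and by (6) its mean is $(\kappa_d+o(1))\log(1/\eta)$. The balls of radius $\rho_0$ around good examples are disjoint. So the blue prototypes at distance in $[a,\rho_0)$ from a good example have lower and upper density $(\kappa_d+o(1))\eta\log(1/\eta)$.

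Every other prototype belongs to one of the following classes.

| Class | Upper density |
|---|---|
| red | $\le\eta$ |
| blue, parent within $a$ | $\le\eta/4$ |
| blue, parent not good and at distance in $[a,\rho_0)$ | $o(\eta\log(1/\eta))$, by (P1) |
| blue, parent at distance in $[\rho_0,\eta^{-1/d})$ | $\le C\eta\log\log(1/\eta)$, by (P1) |
| blue, parent at distance at least $\eta^{-1/d}$ | $\le C\eta$, by (P2) |

Since $H(\eta)\sim\eta\log(1/\eta)$, we obtain
$$
\underline s,\ \overline s=(\kappa_d+o(1))\,H(\eta).\tag{16}
$$

*Risk.* In the definition of $q$ the truncation radius tends to infinity for fixed $\eta$. We may thus take it larger than $\rho$, so that good cells are not truncated. Cap the volume of each red cell at a large number $v$.

The good examples contribute $\eta\,(\mathbf E\min(|K_{1-\eta}|,v)+o(1))$, and the others contribute at most $v\cdot o(\eta)$. By (3), the capping discards at most $C\eta/v$. Recall that $|K_{1-\eta}|$ has the law of $|K_1|/(1-\eta)$. Letting $\eta\to0$ and then $v\to\infty$ gives
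$$
\underline q,\ \overline q=(\kappa_d+o(1))\,\eta.\tag{17}
$$

For noise below a threshold depending only on $d$, (16) and (17) give $\underline s\ge cH(\eta)$ and $\underline q\ge c\eta$. Above the threshold the same bounds follow from (15). The matching upper bounds are (13) and $\overline q\le C\eta$ from Section 5. Substituting into (1) and (2) proves the main result.

**Theorem 4.** *There are constants $c,C>0$, depending only on $d$, such that for every distribution whose inputs have a density on $\mathbb R^d$, the output $S$ of Hart's rule satisfies*
$$
c\,H(Y|X)\le\liminf_m\frac{\mathbf E|S|}{m}\le\limsup_m\frac{\mathbf E|S|}{m}\le C\,H(Y|X),
$$
$$
c\,\Delta\le\liminf_m\mathbf ER(g_S)-R^*\le\limsup_m\mathbf ER(g_S)-R^*\le C\,\Delta.
$$
*For every $\varepsilon>0$ there is $\eta_0=\eta_0(d,\varepsilon)>0$ such that, whenever $\eta(X)\le\eta_0$ almost surely, both statements hold with $c=\kappa_d-\varepsilon$ and $C=\kappa_d+\varepsilon$.*

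Thus Hart's rule is Bayes consistent for exactly those distributions with a density for which 1-NN is. At low noise its risk is close to $(1+\kappa_d)R^*$, which is about $2.18R^*$ on the line, against $2R^*$ for 1-NN.

The proof also explains the two laws. A noisy example enters a sparse store and captures a very large cell. Each reduction of that cell by a factor $e$ costs about $\kappa_d$ new prototypes, and about $\log(1/\eta)$ reductions are needed. The cell still ends up $\kappa_d$ times too large on average, because examples that would trim it further are correctly classified when they are visited.

Let us compare this with deleting only redundant examples. Call an example a *border example* if its Voronoi cell in $Z$ touches a cell of the opposite label. If both labels occur, the border examples define the same classifier as $Z$, apart from ties (Toussaint et al., 1984).

Cover the space around a blue example by $C$ cones of angular diameter at most $60^\circ$. Let $\varrho$ be the largest, over these cones, of the distance to the nearest blue example in the cone. The cell lies within distance $\varrho$, so a blue border example has a red example within $2\varrho$.

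In the Poisson process, $\mathbf P[\varrho>b]\le Ce^{-cb^d}$ and the red points are independent of $\varrho$. For every $b$, border examples therefore have upper density at most $\eta+\mathbf P[\varrho>b]+\eta\,\mathbf E|B_{2\varrho}|$. Letting $b\to\infty$ gives $C\eta$. We combine this with (1), Theorem 4 and the bound $H(Y|X)\ge R^*\log(1/\eta_0)$, valid when $\eta(X)\le\eta_0$.

**Theorem 5.** *For inputs with a density, the expected fraction of border examples has upper limit at most $CR^*$. If $R^*>0$ and $\eta(X)\le\eta_0$ almost surely, with $\eta_0$ small enough depending only on $d$, then for all large $m$ Hart's rule stores in expectation at least $c\log(1/\eta_0)$ times as many examples as the border set and has strictly larger expected risk.*

The border set is itself consistent. Hence Hart's rule does not approximate the smallest consistent subset within any constant factor, even on average for uniform inputs on an interval.

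## 8 Conclusions and Future Work

We answered Hart's two questions for large samples in fixed dimension, up to constant factors at every noise level and with the exact constant at low noise. Storage follows the entropy of the labels, and excess risk follows that of 1-NN. The redundancy argument behind the upper bound on the risk applies to every consistent subset.

Some points remain open. At a fixed positive noise level we bound the upper and lower limits but do not show that they coincide. The threshold $\eta_0$ obtained from (5) is very small when $d$ is large, and Theorem 3 leaves a polynomial gap. Our proofs also need a density, both for the Poisson limit and for counting exposed prototypes.

Finally, it would be interesting to know whether some consistent subset can have an asymptotic risk below that of the full sample. Such a method would have to omit noisy examples while keeping them correctly classified, which Hart's rule almost never does at low noise.
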